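# Testing Firm Conduct with Unknown Demand and Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of firm conduct face two threats: misspecified demand and weak instruments. I show that dropping the functional forms of demand and cost need not raise the order of instrument strength that testing requires. The setting is the Berry–Haile index model with a smooth, invertible equilibrium map. Each demand and cost index has one shifter, possibly binary, that is independent of the shocks. I construct a test with finite-sample size control at every instrument strength, over any compact nonparametric class. If the shifters' effect is small and the shocks are strictly log-concave with tails lighter than exponential, the test rejects a falsified model with error probability exponentially small in the concentration parameter. A lower bound of the same order holds with known logit demand and normal shocks. In another logit example, tests that rely only on conditional mean restrictions have no power at strengths where this test is consistent. The key step uses the uniqueness of moment measures to identify the whole model from the first-order effect of the instruments.

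## 1 Introduction

Whether firms compete or collude is usually inferred from an estimated demand system. Each model of conduct turns demand into marginal costs. A model fails if those costs move with instruments that should leave them alone (Berry and Haile, 2014).

Duarte, Magnolfi, Sølvsten and Sullivan (2024), henceforth DMSS, isolate two threats to this approach. The first is misspecification of demand or cost. Tests of absolute fit then reject the true model in large samples, and the Rivers–Vuong (2002) test of relative fit finds the true conduct only if the misspecification is mild enough. The second is weak instruments, which DMSS find in a standard application. The remedies appear to conflict. One can avoid misspecifying demand by leaving it nonparametric, but nonparametric instrumental variables problems are ill-posed and seem to ask far more of the instruments.

This paper shows that the conflict can be resolved. Consider $n$ markets in which each product has a demand index and a cost index. Each index is a shock plus $\varepsilon$ times an instrument, and the instruments are independent of the shocks. Prices and shares are an unknown smooth, invertible function of the indices. The concentration parameter is of order $\lambda=n\varepsilon^2$.

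The first result concerns identification. Suppose the shock density is strictly log-concave, with tails lighter than exponential, and otherwise unknown. Then the distribution of outcomes and its *first-order* response to the instruments identify the equilibrium map, and with it demand, up to a normalization (Theorem 1). The rival structures that this rules out need not be log-concave.

The second result is the main one. I give a test that controls size for every $n$ and every instrument strength, over any compact class of structures. Against a falsifying alternative with shocks as above and small $\varepsilon$, its type II error is at most $Ce^{-c\lambda}$ once $\lambda$ exceeds a constant (Theorem 2). The same order is necessary with known logit demand and normal shocks (Proposition 1). Under uniform smoothness and curvature bounds, and for $\varepsilon\le n^{-1/4}$, the procedure also recovers the equilibrium map on compact sets at rate $\lambda^{-1/2+\eta}$ for every $\eta>0$ (Theorem 3).

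The third result shows that independence drives these conclusions. For any $\varepsilon=n^{-a}$ with $0<a<1/2$, a logit example has two fixed conduct parameters that my test separates consistently. No test that allows for unknown demand and assumes only mean independence can separate them (Proposition 2).

This paper belongs to the literature on testing conduct that began with Bresnahan (1982) and Lau (1982). Backus, Conlon and Sinkinson (2021) allow flexible cost functions and instruments, and Dearing et al. (2024) relate instrument relevance to pass-through. Like DMSS, both take a demand system as given. *A Price-Regression Test of Collusive Conduct* (2025) compares the fit of price regressions instead. Compiani (2022) and Monardo (2026) estimate demand nonparametrically under mean independence and completeness.

The closest econometric work is Matzkin (2008, 2015) and Berry and Haile (2014, 2018), who identify the same simultaneous equations model. Berry and Haile (2018) allow instruments with arbitrarily small open support. These arguments use variation in the score of the outcome density *across* instrument values. That is a second-order effect, and it is below the sampling noise when $n\varepsilon^4\to0$. Independent discrete instruments are studied by Torgovitsky (2015), D'Haultfœuille and Février (2015) and Gunsilius (2023) in triangular models, and by Loh (2019) in instrumental regression. Nonparametric weak identification is studied by Han (2020) and in *Weak Identification in Nonparametric Instrumental Variables Models* (2026). I know of no earlier first-order identification result, or matching bounds on instrument strength, for the present model. The main outside idea is the uniqueness of moment measures (Cordero-Erausquin and Klartag, 2015), together with an integration-by-parts identity emphasized by Fathi (2019).

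Section 2 sets up the model and Section 3 gives the identification result. Section 4 develops the test. Section 5 shows what moment conditions cannot do, Section 6 dispenses with demand shifters, and Section 7 concludes. Appendix A contains the proofs.

## 2 Testing Environment

There are $J$ products, with $J$ fixed, and $d=2J$. In market $i$ the researcher observes prices and shares $y_i=(p_i,s_i)\in\mathbb R^d$ and instruments $z_i\in\mathbb R^d$. Product $j$ has a demand index $t^D_j$ and a cost index $t^S_j$. Write $t=(t^D,t^S)$. Outcomes satisfy

$$y_i=g(u_i+\varepsilon z_i),\qquad \varepsilon\in[0,1],\tag{1}$$

where $u_i$ stacks the demand and cost shocks and $g$ is the equilibrium map. This is the simultaneous equations formulation of Berry and Haile (2014), with other covariates held fixed. Since $g$ is unknown, each index can be rescaled, so giving the instruments a common coefficient is a normalization.

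A **structure** is a pair $\theta=(g,V)$ with two properties.

- The map $g:\mathbb R^d\to\mathbb R^d$ is smooth and injective, with nonsingular Jacobian. Its inverse is $r$.
- The function $V$ is smooth and attains its minimum, and $e^{-V}$ is a probability density under which $E|u|^2$ and $E|\nabla V(u)|^2$ are finite.

The shocks may be dependent across products and between demand and cost.

**Assumption 1.** The $u_i$ are iid with density $e^{-V}$. The $z_i$ are nonrandom, with $|z_i|\le1$, $\sum_i z_i=0$, and $\Sigma=n^{-1}\sum_i z_iz_i'\succeq\sigma I$ for a fixed $\sigma>0$.

Treating the instruments as nonrandom amounts to conditioning on instruments that are independent of the shocks. They may be discrete. I measure their strength by

$$\lambda=n\varepsilon^2 .$$

Bounded $\lambda$ corresponds to the weak instruments of Staiger and Stock (1997) and DMSS. The researcher does not know $\varepsilon$.

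**Models of Conduct.** Varying $t^S$ with $t^D$ fixed traces out demand. The demand Jacobian is therefore $(\partial s/\partial t^S)(\partial p/\partial t^S)^{-1}$, where the inverse exists. A model of conduct $m$ maps demand into markups $\Delta_m$, so these can be computed from $g$. The model holds with constant marginal cost if, for some functions $C_j$,

$$p_j-\Delta_{mj}=C_j(t^S_j)\qquad\text{for all } j \text{ and } t.\tag{2}$$

Nonconstant marginal cost replaces the right side by $C_j(s_j,t^S_j)$.

The results use only one feature of these restrictions. A **model** is any set $\mathcal M$ of maps such that $g\in\mathcal M$ implies $g(a\,\cdot+b)\in\mathcal M$ for all $a>0$ and $b\in\mathbb R^d$. A structure **obeys** the model if $g\in\mathcal M$, and **falsifies** it otherwise.

If the true conduct satisfies (2), a second model escapes falsification exactly when each product's two markups differ by a function of its own cost index. One structure then obeys both models, so knowing demand would not help. The rule-of-thumb pricing example in DMSS is of this kind.

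*Example 1.* Demand is logit: $\log(s_j/s_0)=t^D_j-p_j$, where $s_0$ is the outside share. Marginal cost is $t^S_j$, and $u$ is normal with any nonsingular covariance. Under Nash price setting, a firm with total share $S$ charges the markup $1/(1-S)$. Under joint profit maximization the markup is $1/s_0$. With two or more firms, either conduct falsifies the other, even if marginal cost may depend on own share.

**Classes of Structures.** Say that $\theta_k\to\theta$ if $g_k\to g$ pointwise and the densities $e^{-V_k}$ and their gradients converge in $L^1$. A class is **compact** if every sequence in it has a subsequence converging to a member. Compact classes can be infinite-dimensional. For example, the bounds in Assumption 2 below define one, by the Arzelà–Ascoli theorem.

## 3 Falsifiability with Weak Instruments

Let $f$ be the density of $g(u)$, and define the score

$$\psi(y)=\nabla V(r(y)).$$

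Both $f$ and $f\psi$ are set to zero outside the range of $g$. For a set $I$ of outcomes, as $\varepsilon\to0$,

$$\frac1n\sum_i\Pr(y_i\in I)=\int_I f+o(1),\qquad \frac1n\sum_i z_i\Pr(y_i\in I)=\varepsilon\Sigma\int_I f\psi+o(\varepsilon).$$

First-stage regressions therefore reveal $f$, and they reveal $\psi$ up to scale. The score is a transformation of the indices, but the transformation $\nabla V$ is unknown. With a single equation one could undo it by following quantiles. That device is unavailable here, because every instrument may move every price and share.

Call a structure **log-concave** if $D^2V$ is positive definite everywhere and $V(u)/|u|\to\infty$ as $|u|\to\infty$.

**Theorem 1.** *Let $\theta$ be a log-concave structure, let $\tilde\theta$ be any structure, and let $L$ be an invertible matrix. If $f=\tilde f$ and $f\psi=\tilde f L'\tilde\psi$ almost everywhere, then there is a vector $b$ such that*

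$$g(t)=\tilde g(Lt+b)\qquad\text{for all }t.$$

With $L=aI$, the theorem says that the first stage determines $g$ up to the location and scale of the indices. It therefore determines demand and every model's markups. It also determines which models are falsified.

The identification is constructive. The law of $\psi(y)$ is the law of $\nabla V(u)$ when $u$ has density $e^{-V}$. This law is called the *moment measure* of $V$. Cordero-Erausquin and Klartag (2015, Theorem 2) show in particular that a finite convex $V$ is determined by its moment measure up to translation. One thus recovers $V$ from the distribution of the score, and then sets $r=(\nabla V)^{-1}\circ\psi$.

The proof shows that a rival $\tilde V$ must itself be convex. It then gives a short direct argument for uniqueness in the smooth case, which Theorem 3 makes quantitative.

Log-concavity plays the role of a rank condition: the test needs it for power but not for size. Some such condition is necessary. If $V$ is constant on a ball, one can compose $g$ with any volume-preserving diffeomorphism supported in that ball without changing $f$ or $\psi$.

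## 4 Testing Conduct without Specifying Demand

### 4.1 Definition of the Test

The test compares first stages for cells of prices and shares with their values under each candidate structure. It combines test inversion, as in Anderson and Rubin (1949), with a multiscale comparison, as in Dümbgen and Spokoiny (2001).

Let $\mathcal I$ be the collection of dyadic cubes $I=2^{-l}(\mathbf k+[0,1)^d)$, with $l\ge0$ and $\mathbf k\in\mathbb Z^d$. Give them weights $w_I\propto(1+l)^{-2}(1+|\mathbf k|)^{-d-1}$ that sum to one. For a level $\alpha\in(0,1)$, define

$$\ell_I=\log\frac{2(d+1)}{\alpha w_I},\qquad \hat M(I)=\frac1n\sum_{i=1}^n\binom{1}{z_i}\mathbf 1\{y_i\in I\}.$$

Let $M_{\theta,\varepsilon}(I)$ be the expectation of $\hat M(I)$ under $(\theta,\varepsilon)$, and let $P_{\theta,\varepsilon}(I)$ be its first coordinate. For a class $\Theta$, let $\mathcal C(\Theta)$ contain the pairs $(\theta,\varepsilon)\in\Theta\times[0,1]$ such that

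$$\big|\hat M(I)-M_{\theta,\varepsilon}(I)\big|_\infty\le\sqrt{\frac{2\ell_IP_{\theta,\varepsilon}(I)}{n}}+\frac{\ell_I}{n}\qquad\text{for all }I\in\mathcal I.\tag{3}$$

Given a class $\Theta_0$ of structures that obey a model, the test **rejects** if $\mathcal C(\Theta_0)$ is empty. It involves no bandwidth and no pretest of instrument strength.

### 4.2 Size and Power

**Theorem 2.** *Suppose Assumption 1 holds, and let $\Theta_0$ be a compact class of structures that obey $\mathcal M$.*

*(i) If $\theta\in\Theta_0$, the test rejects with probability at most $\alpha$, for every $n$ and every $\varepsilon\in[0,1]$.*

*(ii) Let $\Theta_1$ be a compact class of log-concave structures that falsify $\mathcal M$. There are positive constants $c,C,\varepsilon_0$, depending only on $(\Theta_0,\Theta_1,\sigma)$, such that*

$$\sup_{\theta\in\Theta_1}\Pr\nolimits_{\theta,\varepsilon}(\text{the test does not reject})\le Ce^{-c\lambda}$$

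*whenever $\varepsilon\le\varepsilon_0$ and $\lambda\ge C\log(2/\alpha)$.*

The test is thus consistent however slowly $\lambda$ diverges. Within the theorem's assumptions, degeneracy can arise only when the true structure also obeys the rival model. Applying the test to several models gives a model confidence set.

**Corollary 1.** *Suppose Assumption 1 holds. Take finitely many models, each with a compact class of structures that obey it, and suppose the true structure lies in the first class. The set of models not rejected contains the first with probability at least $1-\alpha$.*

*Suppose also that the true structure is log-concave and falsifies the other models. Then the set contains only the first model with probability at least $1-\alpha-Ce^{-c\lambda}$, provided $\varepsilon\le\varepsilon_0$ and $\lambda\ge C\log(2/\alpha)$.*

The next result applies when the wrong model can match the distribution of outcomes with the instruments switched off. This is the case in which instruments are needed.

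**Proposition 1.** *Suppose Assumption 1 holds and $D^2V\preceq KI$. Suppose that some structure $\tilde\theta$ obeys $\mathcal M$ and has $\tilde f=f$. Then any test with level $\alpha$ at $(\tilde\theta,0)$ satisfies*

$$\Pr\nolimits_{\theta,\varepsilon}(\text{reject})\le\alpha+\tfrac12\sqrt{K\lambda},\qquad \Pr\nolimits_{\theta,\varepsilon}(\text{do not reject})\ge\tfrac12e^{-K\lambda/2}-\alpha .$$

The bound covers every test, including one designed with knowledge of both structures. Adding $\tilde\theta$ to $\Theta_0$ preserves compactness, so the upper and lower bounds apply to the same problem.

*Example 1, continued.* Such a $\tilde\theta$ exists, and it has the same logit demand as the truth (see Appendix A). For small $\alpha$, keeping both error probabilities below $\alpha$ therefore requires $\lambda$ of order $\log(1/\alpha)$ even when demand is known. Theorem 2 attains this order when demand, cost and the shock distribution are all nonparametric.

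### 4.3 Nearby Models

Theorem 2 concerns a fixed class of alternatives. Stronger regularity gives a rate.

**Assumption 2.** The class $\Theta$ is compact. There are constants $K_0,K_1,\dots$ such that every member satisfies

$$|D^kg(t)|\le K_ke^{K_k|t|}\ \ (k\ge0),\qquad |Dg(t)^{-1}|\le K_0e^{K_0|t|},$$

$$|\nabla V(0)|\le K_0,\qquad D^2V\succeq K_0^{-1}I,\qquad |D^kV|\le K_k\ \ (k\ge2).$$

Example 1 satisfies these bounds.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $\alpha$, $\eta\in(0,1)$, an integer $k\ge0$ and a radius $R$. There is a constant $C$ with the following property. If $\theta\in\Theta$ and $\delta=\lambda^{-1/2}+\varepsilon\le1/C$, then with probability at least $1-\alpha$ the set $\mathcal C(\Theta)$ contains $(\theta,\varepsilon)$, and each of its members $(\tilde\theta,\tilde\varepsilon)$ satisfies*

$$\|g-\tilde g(a\,\cdot+b)\|_{C^k(|t|\le R)}\le C\delta^{1-\eta}$$

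*for some $a\in[1/C,C]$ and $|b|\le C$.*

Consequently, when $\Theta_0\subset\Theta$, the test has power at least $1-\alpha$ against structures in $\Theta$ that are farther than $C\delta^{1-\eta}$ from $\mathcal M$ in this norm. Elasticities and markups inherit the rate wherever they are Lipschitz functions of $g$ and its derivatives. If $\varepsilon\le n^{-1/4}$, then $\delta\le2\lambda^{-1/2}$, and the rate is arbitrarily close to $\lambda^{-1/2}$.

No procedure can beat $\lambda^{-1/2}$. Take the linear model $p=t^D-s=t^S+\kappa s$ with normal shocks, and two nearby conduct parameters $\kappa_0,\kappa>0$. Choose the shock covariances so that $y$ has the same covariance in both cases. The means of $y_i$ then differ by $O(\varepsilon|\kappa-\kappa_0|)$, so the Kullback–Leibler divergence between the samples is $O(\lambda(\kappa-\kappa_0)^2)$. The maps $g$ differ by order $|\kappa-\kappa_0|$ under every normalization, although demand is the same.

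## 5 Moment Conditions and Weak Instruments

Standard tests of conduct assume only that the shocks are uncorrelated with the instruments, or mean independent of them. With fixed instruments, mean independence lets the law of $u_i$ depend on $z_i$ as long as its mean does not. Under that assumption, unknown demand is very costly.

*Example 2.* There is one good. With $v=\log(s/(1-s))$, inverse demand and pricing are

$$p=t^D-h(v),\qquad p=t^S+\kappa(1+e^v)h'(v).$$

Here $\kappa$ is the conduct parameter of Bresnahan (1982), equal to one under monopoly. The data come from logit demand $h(v)=v$, conduct $\kappa_0>0$, and standard normal shocks, under Assumption 1.

**Proposition 2.** *Fix an integer $k\ge1$. For every $\kappa\ne\kappa_0$ sufficiently close to $\kappa_0$, there is a smooth function $\tilde h$, not depending on $n$ or $\varepsilon$, with these properties:*

*(i) It equals $h$ outside a compact set, and it gives downward-sloping demand and perceived marginal revenue.*

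*(ii) Suppose a test has level $\alpha$ in the economy $(\tilde h,\kappa)$ for all independent shocks with a common mean. Then its power in Example 2 is at most $\alpha+C\sqrt n\,\varepsilon^{k+1}$.*

Take $\varepsilon=n^{-a}$ with $0<a<1/2$, and choose $k+1>1/(2a)$. Every test covered by the proposition then has limiting power at most $\alpha$, however many moments it uses. Yet $\lambda=n^{1-2a}$ diverges. The true structure falsifies conduct $\kappa$ with constant marginal cost, because $(\kappa-\kappa_0)(1+e^v)$ is not a function of $t^S$ alone. The test of Section 4 therefore has power tending to one, for any compact null class.

## 6 Testing Conduct with Cost Shifters Only

Demand shifters are unnecessary when utility is quasi-linear. Suppose that shares depend on $t^D-p$, marginal cost is additive in $t^S$, and markups depend only on shares. Raising a product's quality and cost by one dollar then raises its price by one dollar and changes nothing else:

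$$g\big(t+(e,e)\big)=g(t)+(e,0)\qquad\text{for all }e\in\mathbb R^J.\tag{4}$$

Now let $z_i\in\mathbb R^J$, replace (1) by $y_i=g(u_i+\varepsilon(0,z_i))$, and define the test as before. For $a>0$, set

$$L_a=\begin{pmatrix}I&0\\(1-a)I&aI\end{pmatrix}.$$

**Corollary 2.** *Suppose Assumption 1 holds. Let $\Theta_0$ and $\Theta_1$ be compact classes satisfying (4), with all members of $\Theta_1$ log-concave. Suppose that $g\ne\tilde g(L_a\,\cdot+b)$ for all $\theta\in\Theta_1$, $\tilde\theta\in\Theta_0$, $a>0$ and $b$. Then both conclusions of Theorem 2 hold.*

The excluded case cannot be resolved by knowing demand. If $g=\tilde g(L_a\,\cdot+b)$, the two economies have the same demand up to the location of its index. With shocks $L_au+b$ and strength $a\varepsilon$, the second generates exactly the same data as the first. In Example 1, Nash pricing and joint profit maximization are not related in this way.

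## 7 Conclusion

In the index model with independent instruments and log-concave shocks, the first-order effect of the instruments identifies the equilibrium map. A researcher can then drop the functional forms of demand and cost and still test conduct with the same order of instrument strength. Mean independence alone does not permit this.

The results concern what the data can reveal. They maintain the index structure and a fixed number of products, and the power bounds are for small $\varepsilon$. The constants are not explicit and may grow quickly with $J$. I do not give an efficient algorithm for searching over a nonparametric $\Theta_0$, and I leave open whether the loss of $\eta$ in Theorem 3 can be avoided for a scalar conduct parameter.

## Appendix A: Proofs

Objects with a tilde belong to $\tilde\theta$. The positive constants $c$ and $C$ may change from line to line.

I use one integration-by-parts formula. Let $X$ be a smooth vector field with $E|X(u)|^2<\infty$ whose divergence is nonnegative or bounded. Then

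$$E[\operatorname{tr}DX(u)]=E[X(u)'\nabla V(u)].\tag{A.1}$$

To see this, multiply $X$ by compactly supported cutoffs that increase to one and whose gradients vanish uniformly. Integrate by parts, and use monotone or dominated convergence.

### Proof of Theorem 1

Replacing $\tilde\theta$ by $(\tilde g(L\,\cdot),\ \tilde V(L\,\cdot)-\log|\det L|)$ reduces the claim to $L=I$.

**Step (1): the rival is convex.** Log-concavity makes $\nabla V$ a diffeomorphism of $\mathbb R^d$. Define $S=(\nabla V)^{-1}\circ\nabla\tilde V$.

For almost every $t$, the point $y=\tilde g(t)$ has $f(y)=\tilde f(y)>0$ and $\nabla V(r(y))=\nabla\tilde V(t)$. Thus $r(y)=S(t)$. By continuity,

$$\tilde g=g\circ S\quad\text{everywhere}.$$

It follows that $S$ is injective with nonsingular Jacobian, and that $S(\tilde u)$ has the law of $u$. Differentiating $\nabla\tilde V=\nabla V\circ S$ gives

$$D^2\tilde V=(D^2V\circ S)\,DS.\tag{A.2}$$

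Hence $D^2\tilde V$ is nonsingular everywhere. It is positive definite at a minimizer of $\tilde V$, and so everywhere by connectedness.

The range of $\nabla\tilde V$ is then open and convex (Rockafellar, 1970, Theorem 26.5). Its complement is null, because $\nabla\tilde V(\tilde u)$ has the law of $\nabla V(u)$, which has a positive density. The range is therefore $\mathbb R^d$, and $S$ is a diffeomorphism.

**Step (2): $S$ is a translation.** By (A.2), $DS$ is a product of two positive definite matrices. It is therefore diagonalizable with positive eigenvalues $\mu_1,\dots,\mu_d$. Apply (A.1) to $S$, to $T=S^{-1}$, and to the identity map:

$$E[\operatorname{tr}DS(\tilde u)]=E[S(\tilde u)'\nabla\tilde V(\tilde u)]=E[u'\nabla V(u)]=d,$$

$$E[\operatorname{tr}DS(\tilde u)^{-1}]=E[\operatorname{tr}DT(u)]=E[T(u)'\nabla V(u)]=E[\tilde u'\nabla\tilde V(\tilde u)]=d.$$

Adding these gives $E\sum_l(\mu_l+\mu_l^{-1}-2)=0$. Each summand is nonnegative and vanishes only at $\mu_l=1$. Thus $DS=I$, and $S(t)=t-b$ for some $b$. ∎

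### A lemma on first stages

Let $\mathcal Q$ be the weakly compact set of distributions $Q$ on the closed unit ball with mean zero and second moment $\Sigma_Q\succeq\sigma I$. For $(\theta,\varepsilon,Q)$, define

$$P(I)=\iint\mathbf 1_I(g(t))\,e^{-V(t-\varepsilon z)}\,dQ(z)\,dt,\qquad N(I)=\int\mathbf 1_I(g(t))\,W(t)\,dt,$$

where

$$W(t)=-\int_0^1\!\!\int zz'\,(\nabla e^{-V})(t-\xi\varepsilon z)\,dQ(z)\,d\xi .$$

When $Q$ is the empirical distribution of the instruments, the fundamental theorem of calculus gives $M_{\theta,\varepsilon}(I)=(P(I),\varepsilon N(I)')'$. At $\varepsilon=0$, we have $P(I)=\int_If$ and $N(I)=\Sigma_Q\int_If\psi$.

**Lemma A.1.** *For each cube $I$, both $P(I)$ and $N(I)$ are jointly continuous in $(\theta,\varepsilon,Q)$. For each $(\theta,\varepsilon,Q)$, there is a cube with $N(I)\ne0$.*

*Proof.* Translation is continuous in $L^1$. Hence $W$ and $\int e^{-V(\cdot-\varepsilon z)}dQ(z)$ are continuous $L^1$-valued functions of $(\theta,\varepsilon,Q)$. If $g_k\to g$, then $\mathbf 1_I\circ g_k\to\mathbf 1_I\circ g$ outside the null set $g^{-1}(\partial I)$. Dominated convergence gives the first claim.

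Suppose $N$ vanished on all cubes. It would then be the zero measure, and injectivity of $g$ would force $W=0$ almost everywhere. But integration by parts gives $\int W(t)t'\,dt=\Sigma_Q\ne0$. ∎

### Proof of Theorem 2 and Corollary 1

**Step (1): size.** Each coordinate of $\hat M(I)$ is an average of independent variables with range at most one. Their average variance is at most $P_{\theta,\varepsilon}(I)$. By Bernstein's inequality, the true pair violates (3) at $I$ with probability at most $2(d+1)e^{-\ell_I}=\alpha w_I$. Summing over $I$ shows that the true pair satisfies (3) with probability at least $1-\alpha$. This proves (i).

**Step (2): separation.** I claim that there are a finite $\mathcal I_0\subset\mathcal I$ and constants $c,\varepsilon_0>0$ such that

$$\max_{I\in\mathcal I_0}\big|M_{\theta,\varepsilon}(I)-M_{\tilde\theta,\tilde\varepsilon}(I)\big|_\infty\ge c\,\varepsilon\tag{A.3}$$

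for all $\theta\in\Theta_1$, $\varepsilon\le\varepsilon_0$, $\tilde\theta\in\Theta_0$, $\tilde\varepsilon\in[0,1]$ and $Q\in\mathcal Q$.

Suppose not. Enumerating the cubes, we obtain sequences with $0<\varepsilon_k\to0$ along which the difference is $o(\varepsilon_k)$ at every cube. Pass to a subsequence on which $\theta_k,\tilde\theta_k,\tilde\varepsilon_k$ and $Q_k$ all converge, with $\theta_k\to\theta\in\Theta_1$ and $\tilde\theta_k\to\tilde\theta\in\Theta_0$. With $a_k=\tilde\varepsilon_k/\varepsilon_k$,

$$P_k(I)-\tilde P_k(I)\to0,\qquad N_k(I)-a_k\tilde N_k(I)\to0\qquad\text{for all }I.$$

By Lemma A.1, $\tilde N_k(I)$ has a nonzero limit for some $I$, while $N_k(I)$ converges. Hence $a_k$ is bounded and $\tilde\varepsilon_k\to0$. Along a further subsequence, $a_k\to a$. We have $a>0$, since $N_k(I)$ also has a nonzero limit for some $I$.

Taking limits and cancelling $\Sigma_Q$ gives $f=\tilde f$ and $f\psi=a\tilde f\tilde\psi$ almost everywhere. Theorem 1 yields $g=\tilde g(a\,\cdot+b)\in\mathcal M$. This contradicts $\theta\in\Theta_1$.

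**Step (3): power.** On $\mathcal I_0$ we have $\ell_I\le C\log(2/\alpha)$. If $\lambda$ exceeds a large multiple of $\log(2/\alpha)$, the right side of (3) is at most $c\varepsilon/2$ on $\mathcal I_0$.

If the test does not reject, (A.3) then implies $|\hat M(I)-M_{\theta,\varepsilon}(I)|_\infty\ge c\varepsilon/2$ for some $I\in\mathcal I_0$. By Hoeffding's inequality, this has probability at most $2(d+1)|\mathcal I_0|e^{-c^2\lambda/2}$. This proves (ii).

Corollary 1 follows by taking $\Theta_1=\{\theta\}$ and using a union bound over the false models. ∎

### Proof of Proposition 1

The pairs $(\tilde\theta,0)$ and $(\theta,0)$ generate the same data. Since $g$ is injective and $E\nabla V(u)=0$, the Kullback–Leibler divergence of $(\theta,\varepsilon)$ from $(\theta,0)$ is

$$\sum_iE[V(u+\varepsilon z_i)-V(u)]\le K\lambda/2.$$

Pinsker's inequality gives the first bound, and the Bretagnolle–Huber inequality gives the second. ∎

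### Proof of Theorem 3

Write $X\lessapprox Y$ if, for every $\gamma>0$, we have $X\le C_\gamma\delta^{-\gamma}Y$ for all small $\delta$, uniformly over the class and the design.

Work on the event that the true pair satisfies (3). It has probability at least $1-\alpha$. Any member $(\tilde\theta,\tilde\varepsilon)$ of $\mathcal C(\Theta)$ then satisfies

$$|M(I)-\tilde M(I)|_\infty\le2\sqrt{\frac{2\ell_I(P(I)+\tilde P(I))}{n}}+\frac{2\ell_I}{n}.\tag{A.4}$$

Steps (1) and (2) turn (A.4) into a pointwise bound on the first stages. Steps (3) and (4) prove that the moment measure problem is stable. Step (5) returns to $g$.

**Step (1): scale and cell averages.** Lemma A.1 and compactness give finitely many cubes on which $c\le\max_I|N(I)|\le C$, uniformly over $\Theta\times[0,1]\times\mathcal Q$. On these cubes, (A.4) gives

$$|\varepsilon N-\tilde\varepsilon\tilde N|\le Cn^{-1/2}\le C\varepsilon\delta.$$

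Hence $a=\tilde\varepsilon/\varepsilon$ lies in $[1/C,C]$. Replace $\tilde\theta$ by $(\tilde g(a\,\cdot),\ \tilde V(a\,\cdot)-d\log a)$, and $\tilde\varepsilon$ by $\varepsilon$. This leaves the distribution of the data unchanged. It preserves the bounds of Assumption 2 with larger constants.

Those bounds imply $V(t)\ge c|t|^2-C$. They also imply that shifting $t$ by at most $\varepsilon$ changes $e^{-V}$ and its gradient by at most $C\varepsilon e^{C|t|}e^{-V(t)}$. By the Cauchy–Schwarz inequality,

$$\Big|P(I)-\int_If\Big|+\Big|N(I)-\Sigma\int_If\psi\Big|\le C\varepsilon\Big(\int_If\Big)^{1/2}.$$

Set $\Psi=(f,f\psi')'$ and $m_I=\int_I(f+\tilde f)$. Then $(P(I)+\tilde P(I))^{1/2}\le m_I^{1/2}+C\varepsilon$. Dividing the last $d$ rows of (A.4) by $\varepsilon$ and combining these bounds gives

$$\Big|\int_I(\Psi-\tilde\Psi)\Big|\le C\ell_I\big(\delta\,m_I^{1/2}+\delta^2\big).\tag{A.5}$$

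**Step (2): a pointwise bound.** We have $f=e^{-V(r)}|\det Dr|$. At $y=g(t)$, each derivative of $r$ is at most $Ce^{C|t|}$. So $\Psi$ and each of its derivatives are at most $Ce^{-c|t|^2}$. The same holds for $f^{1/q}$, for any fixed integer $q\ge1$.

As $y$ approaches the boundary of the range of $g$, we have $|t|\to\infty$. The extensions by zero are therefore smooth on $\mathbb R^d$, with bounded derivatives of every order.

Let $I$ be a cube of side $h$, contained in a block $I^*$ of $q^d$ such cubes. For any smooth $F$,

$$\sup_I|F|\le Ch^{-d}\max_{I'\subset I^*}\Big|\int_{I'}F\Big|+Ch^q\sup|D^qF|,\tag{A.6}$$

where $I'$ runs over the cubes of the block. Indeed, a polynomial of degree below $q$ whose integrals over these cubes vanish is zero. In one dimension it would have $q$ roots, and the general case follows by taking tensor products. Equivalence of norms and Taylor's theorem then give (A.6).

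Given $\gamma>0$, take a dyadic $h\in(\delta^\gamma/2,\delta^\gamma]$ and $q\ge2/\gamma$, so that $h^q\le\delta^2$. Let $y\in I$. Since $f^{1/q}$ is Lipschitz, $f\le C(f(y)+\delta^2)$ on $I^*$, and likewise for $\tilde f$. If $|y|\le1/\delta$, then $\ell_{I'}\le C\log(1/\delta)$ on the block. As $\gamma$ is arbitrary, (A.5) and (A.6) yield

$$|\Psi-\tilde\Psi|\lessapprox\delta\,(f+\tilde f)^{1/2}+\delta^2.\tag{A.7}$$

If $|y|>1/\delta$, any preimage of $y$ has $|t|\ge c\log(1/\delta)$, so $|\Psi|+|\tilde\Psi|\le C\delta^2$. Thus (A.7) holds everywhere.

Set $\tau=\delta^{2-\eta}$ and $G=\{f+\tilde f\ge\tau\}$. For small $\delta$, (A.7) shows that $f$ and $\tilde f$ are within a factor of two on $G$. Both are then at least $\tau/3$ there. It follows that $|r|$, $|\tilde r|$, $|\psi|$ and $|\tilde\psi|$ are at most $\rho=C\sqrt{\log(1/\delta)}$ on $G$. The growth bound on $g$ and (A.7) now give

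$$\operatorname{vol}(G)\lessapprox1,\qquad |f-\tilde f|\lessapprox\delta\sqrt f\ \text{ on }G,\qquad|\psi-\tilde\psi|\lessapprox\delta/\sqrt f\ \text{ on }G.\tag{A.8}$$

Outside $G$,

$$\int_{G^c}\big[(1+|\psi|^2)f+(1+|\tilde\psi|^2)\tilde f\big]\lessapprox\tau.\tag{A.9}$$

To see this for $f$, split the integral at $|r|=C\sqrt{\log(1/\delta)}$, with $C$ large. The inner part has volume $\lessapprox1$ and density below $\tau$. The outer part is a Gaussian tail of size $O(\delta^2)$. The same argument applies to $\tilde f$.

**Step (3): a coercive identity.** Let $\phi=(\nabla V)^{-1}$ and $A=D\phi$, and let $\nu$ be the law of $\nabla V(u)$. The matrices $A$ and $\tilde A$ are symmetric with eigenvalues in $[c,C]$, and they have bounded derivatives of every order. Define

$$b=\int(\tilde\phi-\phi)\,d\nu,\qquad\chi=\tilde\phi-\phi-b,\qquad B=D\chi=\tilde A-A,\qquad\beta=\|B\|_{L^2(\nu)}.$$

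Note that $|b|\le C$. Applying (A.1) to $\chi\circ\nabla V$ and to $\chi\circ\nabla\tilde V$ gives

$$\int x'\chi\,d\nu=\int\operatorname{tr}(BA^{-1})\,d\nu,\qquad\int x'\chi\,d\tilde\nu=\int\operatorname{tr}(B\tilde A^{-1})\,d\tilde\nu.$$

Let $H(x)=x'\chi(x)-\operatorname{tr}(B(x)\tilde A(x)^{-1})$. Since $A^{-1}-\tilde A^{-1}=A^{-1}B\tilde A^{-1}$,

$$\int H\,d(\nu-\tilde\nu)=\int\operatorname{tr}(BA^{-1}B\tilde A^{-1})\,d\nu\ge c\beta^2.\tag{A.10}$$

The inequality holds because the trace is the squared Frobenius norm of $A^{-1/2}B\tilde A^{-1/2}$.

**Step (4): bounding the left side of (A.10).** That side equals $\int[H(\psi)f-H(\tilde\psi)\tilde f]\,dy$. From the definition of $H$,

$$|H|\le C(1+|x|^2),\qquad|D^2H|\le C(1+|x|),$$

$$|H|+|\nabla H|\le C(1+|x|)\big(|\chi|+|B|+|DB|\big).$$

By (A.9), the integral over $G^c$ is $\lessapprox\tau$. On $G$, Taylor's theorem and (A.8) give

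$$|H(\psi)f-H(\tilde\psi)\tilde f|\lessapprox\delta\sqrt f\,\big(|\chi|+|B|+|DB|\big)(\psi)+\delta^2.$$

Integrating and using the Cauchy–Schwarz inequality,

$$\beta^2\lessapprox\delta\,\big\|\big(|\chi|+|B|+|DB|\big)\mathbf 1_{|x|\le\rho}\big\|_{L^2(\nu)}+\tau.\tag{A.11}$$

Since $D^2V\succeq cI$, the law of $u$ satisfies the Poincaré inequality $\operatorname{Var}F(u)\le C\,E|\nabla F(u)|^2$. Applied to the coordinates of $\chi\circ\nabla V$, it gives $\|\chi\|_{L^2(\nu)}\le C\beta$.

For $DB$, take $h$ and $q$ as in Step (2). Taylor's theorem and equivalence of norms on polynomials give, on each cube of side $h$,

$$\|DB\|_{L^2(I)}\le Ch^{-1}\|B\|_{L^2(I)}+Ch^{q-1}\operatorname{vol}(I)^{1/2}.$$

The density of $\nu$ is $e^{-V(\phi)}\det A$, and the gradient of its logarithm is at most $C(1+|x|)$. For small $\delta$, this density varies by a bounded factor on each cube that meets $\{|x|\le\rho\}$. Squaring and summing over those cubes gives

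$$\|DB\,\mathbf 1_{|x|\le\rho}\|_{L^2(\nu)}\lessapprox\beta+\delta.$$

Hence (A.11) becomes $\beta^2\lessapprox\delta\beta+\tau$, and

$$\|\chi\|_{L^2(\nu)}\le C\beta\lessapprox\delta^{1-\eta/2}.$$

**Step (5): the equilibrium map.** Let $|t|\le R$ and $y=g(t)$. Then $f(y)\ge c$, so $y\in G$ and $|\psi(y)-\tilde\psi(y)|\lessapprox\delta$. We have

$$\tilde r(y)=\tilde\phi(\tilde\psi(y)),\qquad\tilde\phi(\psi(y))=t+b+\chi(\nabla V(t)).$$

Since $\tilde\phi$ is Lipschitz, $\tilde r(y)$ is bounded and

$$|\tilde r(y)-t-b|\lessapprox|\chi(\nabla V(t))|+\delta.$$

Now $g(t)=\tilde g(\tilde r(y))$, the map $\tilde g$ is Lipschitz on bounded sets, and $e^{-V}\ge c$ on the ball. Therefore

$$\|g-\tilde g(\cdot+b)\|_{L^2(|t|\le R)}\lessapprox\delta^{1-\eta/2}.$$

Derivatives of every order of this difference are bounded on the ball. Gagliardo–Nirenberg interpolation with a sufficiently high derivative bounds its $C^k$ norm by $C\delta^{1-\eta}$. Undoing the rescaling of Step (1) completes the proof. ∎

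### Proof of Proposition 2

Let $x=t^D-t^S$. In the true economy, $x=v+\kappa_0(1+e^v)$, an increasing bijection between $v$ and $x$. Set $q(x)=(1+e^v)(1+\kappa_0e^v)$, and let $\varphi$ be the $N(0,2)$ density.

**Step (1): matching moments.** I claim that there is a smooth, compactly supported $\chi$ such that, for $l=1,\dots,k$,

$$\int\chi\,\varphi^{(l)}dx=0,\qquad\int(1+e^v+q\chi')\,\varphi^{(l)}dx=0.\tag{A.12}$$

It suffices to show that the $2k$ linear functionals of $\chi$ in (A.12) are linearly independent. A linear relation among them gives

$$\sum_l a_l\varphi^{(l)}=\Big(q\sum_l b_l\varphi^{(l)}\Big)'.$$

Integrating from $-\infty$ and dividing by $\varphi$ gives $P_1=qP_2$, for the polynomials $P_1=\sum_la_l\varphi^{(l-1)}/\varphi$ and $P_2=\sum_lb_l\varphi^{(l)}/\varphi$.

The function $q-1$ is positive and decays exponentially as $x\to-\infty$. So the polynomial $P_1-P_2=(q-1)P_2$ tends to zero there and must vanish. Hence $P_2=P_1=0$, and all the coefficients are zero.

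**Step (2): the rival economy.** Define

$$\tilde h(v)=v+\frac{\kappa-\kappa_0}{\kappa}\,\chi(x(v)).$$

The economy $(\tilde h,\kappa)$ produces the outcome $g(t)$ at the indices

$$T(t)=t+(\kappa-\kappa_0)\,\omega(x),\qquad\omega=\big(\chi/\kappa,\ -(1+e^v+q\chi')\big).$$

The first two derivatives of $e^v$ with respect to $x$ are $e^v/(1+\kappa_0e^v)$ and $e^v/(1+\kappa_0e^v)^3$. Both are bounded, so $\omega'$ and $\omega''$ are bounded.

For $\kappa$ near $\kappa_0$, it follows that $T$ is a diffeomorphism with $DT$, $(DT)^{-1}$ and $D^2T$ bounded. Also $\tilde h'>0$, and $T^D-T^S=\tilde h+\kappa(1+e^v)\tilde h'$ is increasing in $v$. This proves (i). The rival's equilibrium map is $\tilde g=g\circ T^{-1}$.

**Step (3): the shocks.** By (A.12), the first $k$ derivatives of $e\mapsto E\,\omega(u^D-u^S+e)$ vanish at zero. Therefore

$$e_i=E\,T(u_i+\varepsilon z_i)-\varepsilon z_i-E\,T(u_i)=O(\varepsilon^{k+1}).$$

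Give the rival economy the shocks $\tilde u_i=T(u_i+\varepsilon z_i)-\varepsilon z_i-e_i$. They are independent and have a common mean. The rival's outcomes are $\tilde g(T(u_i+\varepsilon z_i)-e_i)$, while the true outcomes are $\tilde g(T(u_i+\varepsilon z_i))$.

The bounds on $T$ imply that the law of $T(u_i+\varepsilon z_i)$ has bounded Fisher information for location. The squared Hellinger distance in each market is thus $O(\varepsilon^{2k+2})$. The total variation distance between the two samples is at most $C\sqrt n\,\varepsilon^{k+1}$, which proves (ii). ∎

### Proof of Corollary 2

Lemma A.1 and the proof of Theorem 2 apply with gradients taken in $t^S$ only. If separation fails, Step (2) of that proof gives $f=\tilde f$ and $f\psi^S=a\tilde f\tilde\psi^S$, with $a>0$.

By (4), $r(p+e,s)=r(p,s)+(e,e)$. So $\det Dr$ does not depend on $p$, and

$$-\nabla_p\log f=\psi^D+\psi^S.$$

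The same holds for $\tilde\theta$. Hence $\psi^D+\psi^S=\tilde\psi^D+\tilde\psi^S$ on the intersection of the two ranges, which has full probability. Together these identities say that $\psi=L_a'\tilde\psi$. Theorem 1 gives $g=\tilde g(L_a\,\cdot+b)$, a contradiction. ∎

### Details for Example 1

Let $S_F$ be the share of firm $F$. Joint profit maximization is the case of a single firm. With $v_j=\log(s_j/s_0)$ and $x=t^D-t^S$, equilibrium requires

$$x=v+\Delta=\nabla\Phi(s),\qquad\Phi(s)=\sum_{j=0}^Js_j\log s_j-\sum_F\log(1-S_F).$$

Here $D^2\Phi\succeq I$, and $|\nabla\Phi|$ diverges at the boundary of the simplex. So $\nabla\Phi$ is a diffeomorphism onto $\mathbb R^J$. With $p=t^D-v$, the map $g$ is a diffeomorphism onto the product of $\mathbb R^J$ and the open simplex.

A firm's markup is at most $1+\sum_{j\in F}e^{v_j}$. If all its $v_j$ are nonpositive, the markup is at most $1+J$. Otherwise it equals $x_j-v_j<|x|$ for some $j$. Thus $|v|\le C(1+|t|)$, and every share, including $s_0$, is at least $e^{-C(1+|t|)}$. The derivatives of $r$ and the matrix $(Dr)^{-1}$ are bounded by constants times powers of the reciprocal of the smallest share. The bounds of Assumption 2 follow.

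For Proposition 1, let $\tilde g$ be the map under the other conduct, and set $T=\tilde r\circ g$ and $\tilde u=T(u)$. Then $\tilde f=f$. The same estimates bound $T$, $DT$, $(DT)^{-1}$ and $D^2T$ by $Ce^{C|t|}$. Since $\tilde V\circ T=V+\log|\det DT|$ and $u$ is normal, $\tilde V$ attains its minimum and the required moments are finite.

For Corollary 2, the identity $g=\tilde g(L_a\,\cdot+b)$ would make $v+\tilde\Delta-a(v+\Delta)$ constant. Letting all inside shares tend to zero forces $a=1$. Then $\tilde\Delta-\Delta$ would be constant, which is false with two or more firms. ∎
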